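# A sharp $6^n$ rate for pseudo-Bayesian tomography of low-rank quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pseudo-Bayesian tomography estimates an $n$-qubit state by the mean of a posterior built from a squared loss on Pauli frequencies. For a state of rank $p$ and $N$ measurements, a squared Frobenius error of order $p3^n/N$, up to logarithms, has been stated for the Burer-Monteiro estimator of Adel et al. and for the prob-estimator of Mai and Alquier. We show that both statements fail by a factor $2^n$. For large $n$, ranks $2\le p\le 2^{\sqrt n}$, factors of width $O(p)$ and sample sizes $3p^2n6^n\le N\le 2^{O(n)}$, the worst-case error at the prescribed temperatures has exact order $pn6^n/N$. The lower bound is attained at dephased GHZ states and their mixtures, for which the estimators return nearly the noiseless state. At these temperatures, we also show that no prior on density matrices recovers all pure states from $o(4^n)$ measurements. A change of loss restores the rate $pn3^n/N$ in the range above.

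## 1 Introduction

A device designed to prepare a pure quantum state usually prepares a mixed one, and a main purpose of quantum tomography is to measure the difference. In the standard experiment, each of $n$ qubits is measured along one of three axes. Each of the $3^n$ settings is repeated $m$ times, for a total of $N=3^nm$ measurements.

The density matrix has $4^n$ entries, so estimators commonly exploit low rank. Bayesian methods do this through the prior, which must suppress the small eigenvalues created by sampling error while keeping those created by the device. We determine the scale at which two such methods begin to erase real eigenvalues.

### 1.1 Related works

For states of rank $p$, thresholding or projecting the linear inversion estimator gives squared Frobenius error $O(pn3^n/N)$ [BGK15, with its corrigendum; GKKT20]. An asymptotic minimax lower bound of order $p2^n/N$ is proved in [BGK15]. For pure states, a different allocation of Pauli settings attains $2^n/N$ up to logarithms [GGH+26].

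Mai and Alquier [MA17] introduced the *prob-estimator*, a posterior mean based on the squared distance between predicted and observed frequencies. Their Theorem 1 states the rate $p3^n/N$ up to logarithms. Adel et al. [AAC+26] combine the same loss with a Burer-Monteiro factorization and a complex version of the spectral Student prior of [Dal20]. Their Theorem 1 states the same rate for this *BM-estimator*. We know of no earlier lower bound specific to either estimator.

Our argument uses two known ideas. Posterior lower bounds can be obtained by comparing prior masses; see [Cas08, Lemma 1], where this is credited to Ghosal and van der Vaart. Also, the coherence of a GHZ state is invisible in its proper marginals [WL08], a fact used in [Kaj26] to disprove restricted isometry for low-weight Pauli measurements.

### 1.2 Contributions

We prove matching upper and lower bounds for both estimators in the ranges given in the abstract (Theorems 1 and 2). The bounds also cover all unitarily invariant priors with enough mass near low-rank spectra. The lower bound persists when the BM-estimator is given the true rank. Its main ingredient is a comparison of prior volumes near GHZ states, which uses positivity to obtain the exact leading exponent.

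We then prove a weaker lower bound for every prior on density matrices (Theorem 3), and show that a different loss gives the originally stated rate (Theorem 4). All results concern exact posterior means, rather than the output of a discretized sampler. Proofs are in the Appendix.

## 2 Pseudo-Bayesian quantum tomography

Let $d=2^n$ and let $\rho^0$ be the true state. Write $\mathcal P_s^a$ for the product projector associated with setting $a$ and outcome $s$, and $\hat p_{a,s}$ for the observed frequency. For a prior $\nu$ on positive semidefinite matrices and an inverse temperature $\lambda$, define
$$
L(\rho)=\sum_{a,s}\big(\hat p_{a,s}-\operatorname{tr}(\mathcal P_s^a\rho)\big)^2,\qquad
\hat\nu(\mathrm d\rho)\propto e^{-\lambda L(\rho)}\nu(\mathrm d\rho),\qquad
\hat\rho=\int\rho\,\hat\nu(\mathrm d\rho).
$$
The prescribed values are $\lambda=3m/8$ in [AAC+26] and $\lambda=m/2$ in [MA17].

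We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Fix $K\ge4$. Except in Lemma 2 and Theorem 3, we assume that $n$ is sufficiently large and that
$$
1\le p\le2^{\sqrt n},\qquad 4\le\lambda\le2^{Kn}. \tag{1}
$$
Constants depend only on $K$, and all $o(\cdot)$ terms are uniform as $n\to\infty$. We put $\eta=\lambda^{-1/2}$.

Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\rho$, and let $\mu$ be their distribution under $\nu$. We call $\nu$ *admissible* in either of two cases.

**(S) Student prior.** The prior is the one of [AAC+26], namely the image under $Y\mapsto YY^*$ of
$$
\det(\theta^2I_d+YY^*)^{-(2d+r+2)/2}\,\mathrm dY,\qquad Y\in\mathbb C^{d\times r},
$$
with $p\le r\le Kp$ and $2^{-Kn}\le\theta\le2^{Kn}$.

**(A) Rank-adaptive prior.** The prior is a unitarily invariant probability measure, and
$$
\mu\{\|\gamma-\gamma^0\|_1\le\eta\}\ge e^{-Kpd}
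$$
whenever $\gamma^0$ is the spectrum of a state of rank at most $p$.

The measure in (S) has infinite mass when $r\ge4$; see (6) below. Its posterior is still well defined, and our results cover it. Replacing the exponent by $-(d+r+1/2)$ gives a proper prior at every width, including the choice $r=d$ used when the rank is unknown.

**Lemma 1.** *The following priors satisfy (A).*

1. *The prior of [MA17]: $\rho=\sum_{i\le d}w_iV_iV_i^*$, with independent uniform unit vectors $V_i$ and independent weights $w\sim\mathrm{Dir}(1/d,\dots,1/d)$.*
2. *The normalized Student prior with exponent $-(d+r+1/2)$, for $p\le r\le d$ and $2^{-Kn}\le\theta\le3^{-n}\lambda^{-1/4}$.*

The loss measures distances in the norm $\|X\|_P^2=\sum_{a,s}|\operatorname{tr}(\mathcal P_s^aX)|^2$. Let $\operatorname{tr}_S$ denote the partial trace over a set $S$ of qubits.

**Lemma 2.** *Let $\mathcal A$ be the $n$th tensor power of the map $X\mapsto X+\operatorname{tr}(X)I_2$. Then*
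$$
\langle X,X'\rangle_P=\langle \mathcal AX,X'\rangle=\sum_{S\subseteq[n]}\langle\operatorname{tr}_SX,\operatorname{tr}_SX'\rangle,
\qquad \|X\|_F\le\|X\|_P\le\sqrt d\,\|X\|_1. \tag{2}
$$
*For $2\times2$ matrices $M_1,\dots,M_n$,*
$$
|\langle M_1\otimes\dots\otimes M_n,X\rangle|^2\le\|X\|_P^2\prod_i\Big(\|M_i\|_F^2-\tfrac13|\operatorname{tr}M_i|^2\Big). \tag{3}
$$

The proofs in [MA17] and [AAC+26] use the inequality $\|X\|_F^2\le2^{-n}\|X\|_P^2$. By (2), the best constant is $1$, attained for example at $X=\sigma_z^{\otimes n}$. The next section shows that no other proof can recover the missing factor.

## 3 The exact rate for low-rank states

**Theorem 1 (Upper bound).** *Assume (1), let $\nu$ be admissible, and let $\rho^0$ have rank at most $p$. With probability at least $1-2^{-n}$,*
$$
\|\hat\rho-\rho^0\|_F^2\le\|\hat\rho-\rho^0\|_P^2\le Cpn\Big(\frac{2^n}{\lambda}+\frac{5^n}{N}\Big).
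$$

We now construct states that attain the first term. Let $p\ge2$ and $k=\lfloor p/2\rfloor$. Choose $x_1,\dots,x_k\in\{0,1\}^n$ with pairwise Hamming distances in $[n/4,3n/4]$. By Hoeffding's inequality, a random choice fails with probability at most $k^2e^{-n/8}<1$.

Write $\bar x$ for the complement of $x$ and $e_x$ for a computational basis vector. Set
$$
g_j^\pm=\frac{e_{x_j}\pm e_{\bar x_j}}{\sqrt2},\qquad
\Pi_\pm=\sum_{j\le k}g_j^\pm(g_j^\pm)^*,\qquad
\tau_q=\frac{1-q}{k}\Pi_++\frac qk\Pi_-.
$$
For $k=1$ and $x_1=0$, this is a GHZ state whose phase has been flipped with probability $q$. All partial traces of $\Pi_+-\Pi_-$ over nonempty sets vanish, so
$$
\|\tau_q-\tau_0\|_P^2=\|\tau_q-\tau_0\|_F^2=2q^2/k. \tag{4}
$$

**Theorem 2 (Lower bound).** *Assume (1) with $p\ge2$, let $\nu$ be admissible, and suppose that*
$$
p^2n2^n\le\lambda\le(6/5)^nm/n.
$$
*Let $\rho^0=\tau_q$ with $q=\frac{k}{16}\sqrt{n2^n/\lambda}\le\frac1{32}$. With probability at least $1-2^{-n}$,*
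$$
\|\hat\rho-\tau_0\|_F=o\big(\|\tau_q-\tau_0\|_F\big),
\qquad\text{and hence}\qquad
\|\hat\rho-\rho^0\|_F^2=(1+o(1))\frac{kn2^n}{128\lambda}.
$$

**Corollary.** *Let $2\le p\le2^{\sqrt n}$, $3p^2n2^n\le m\le2^{Kn}$ and $\lambda\in\{3m/8,m/2\}$, and let $\nu$ be admissible. The squared Frobenius error is at most $Cpn6^n/N$ at every state of rank at most $p$, and at least $cpn6^n/N$ at one such state. Each bound holds with probability at least $1-2^{-n}$.*

For example, take $p=r=2$, $m=3^n$, and the scale $\theta=6^{-3n/4}/m$ used in the proof in [AAC+26]. Theorem 1 of that paper, with $\bar Y=Y^0$, asserts an error $O(n3^n/N)$, whereas the error at $\tau_q$ has order $n6^n/N$. By Lemma 1, the same construction contradicts [MA17, Theorem 1].

The effect is largest for $p=2$ and $\lambda=4n2^n$. The true fidelity with the GHZ state is then $31/32$, but the estimator reports $1-o(1)$ from a sample of size $N\asymp n6^n$. On the same data, linear inversion has mean squared error at most $5^n/N$, which is exponentially small.

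Informally, erasing the dephasing costs very little in the loss, by (4). Keeping it requires additional eigenvectors to point in specified directions. Each one costs a factor of about $(3/4)^{nd/2}$ or smaller in prior mass, and this cost dominates.

The algorithm of [AAC+26] ends by dividing by the trace. Doing so changes $\hat\rho$ by at most $|\operatorname{tr}\hat\rho-1|\le(2/3)^{n/2}\|\hat\rho-\rho^0\|_P$ in Frobenius norm, so the Frobenius bounds above are unaffected.

## 4 Other priors and another loss

At the prescribed temperatures, no prior on density matrices gives the rate $3^n/N$, even for pure states.

**Theorem 3 (Arbitrary priors).** *Let $n,m\ge1$ and $\lambda>0$, and let $\nu$ be any probability measure on density matrices. If $\rho^0=vv^*$ with $v$ a uniform unit vector, then*
$$
\mathbb E\,v^*\hat\rho v\le C\lambda(3/4)^n+2^{1-n},
$$
*where $C$ is absolute and the expectation is over $v$ and the data.*

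Since $\|\hat\rho-vv^*\|_F\ge1-v^*\hat\rho v$, it follows that if $\lambda\le m$ and $N=o(4^n)$, then some pure state has error at least $1-o(1)$ with probability $1-o(1)$.

The stated rate can be obtained by changing the loss and the temperature. The linear inversion estimator is
$$
\hat\rho^{\mathrm{LI}}=\frac1N\sum_{\text{shots }(a,s)}\ \bigotimes_{i\le n}\big(3\mathcal P^{a_i}_{s_i}-I_2\big).
$$

**Theorem 4 (Modified loss).** *Under the assumptions of Theorem 1, replace $L$ by*
$$
\tilde L(\rho)=\|\rho-\hat\rho^{\mathrm{LI}}\|_F^2+(\operatorname{tr}\rho-1)^2.
$$
*With probability at least $1-2^{-n}$, the posterior mean has squared Frobenius error at most $Cpn(2^n/\lambda+3^n/N)$.*

For priors on density matrices, this is the *dens-estimator* of [MA17]. That paper obtains the rate $p10^n/N$ for it, up to logarithms, and conjectures in Remark 5 that $\lambda=N/4$ does much better. Within the range (1), Theorem 4 confirms this and matches the rate of [GKKT20].

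## 5 Conclusions

In the ranges considered, the BM-estimator and the prob-estimator have worst-case rate $pn6^n/N$ at their prescribed temperatures. For the BM-estimator, neither knowing the rank nor tuning $\theta$ within (S) improves this order. Increasing $\lambda$ does help, and Theorem 1 gives $O(pn5^n/N)$ at $\lambda=(6/5)^nm$.

We have not determined the exact rate for $\lambda>(6/5)^nm/n$, or whether some prior attains the threshold in Theorem 3. Theorem 2 is asymptotic in $n$ and says nothing about the small systems simulated in [AAC+26].

## References

[AAC+26] T. Adel, A. Agarwal, S. Chrétien, E. Massart, D. Mokeev, I. Rungger, A. Thompson. A Langevin sampler for quantum tomography. arXiv:2601.08775, 2026.

[BGK15] C. Butucea, M. Guţă, T. Kypraios. Spectral thresholding quantum tomography for low rank states. *New J. Phys.* 17, 113050, 2015; corrigendum, 2016.

[Cas08] I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2, 1281–1299, 2008.

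[Dal20] A. S. Dalalyan. Exponential weights in multivariate regression and a low-rankness favoring prior. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 1465–1483, 2020.

[GGH+26] S. Grewal, M. Gupta, W. He, A. Sen, M. Singhal. Nearly time-optimal pure state tomography with Pauli measurements. arXiv:2601.04444, 2026.

[GKKT20] M. Guţă, J. Kahn, R. Kueng, J. A. Tropp. Fast state tomography with optimal error bounds. *J. Phys. A* 53, 204001, 2020.

[Kaj26] T. Kajisa. Rank-one factored gradient descent without restricted isometry: application to quantum pure state tomography on multi-qubits. arXiv:2610.34696, 2026.

[MA17] T. T. Mai, P. Alquier. Pseudo-Bayesian quantum tomography with rank-adaptation. *J. Statist. Plann. Inference* 184, 62–76, 2017. Numbering follows arXiv:1605.05933.

[Tro15] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230, 2015.

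[WL08] S. N. Walck, D. W. Lyons. Only $n$-qubit Greenberger-Horne-Zeilinger states are undetermined by their reduced density matrices. *Phys. Rev. Lett.* 100, 050501, 2008.

## 6 Appendix

We use one elementary device to bound Vandermonde factors from below. Given $a_1\ge\dots\ge a_s$ and $b>0$, the *spaced box* is defined by
$$
\gamma_j-a_j-b\in\tfrac b{2s}\,[2(s-j),\,2(s-j)+1],\qquad j\le s.
$$
On this box, $\gamma_j-a_j\in[b,2b]$. Its side lengths and the gaps $\gamma_j-\gamma_{j+1}$ are at least $b/(2s)$.

### 6.1 Proof of Lemma 1

*Dirichlet prior.* On its simplex, $(w_1,\dots,w_p)$ has density at least $\Gamma(1/d)^{-p}\Gamma(1-p/d)^{-1}\ge d^{-p}/2$. Hence $\|w-\gamma^0\|_1\le\eta/2$ with probability at least $2^{-O(pn)}$.

The squared projection of $V_i$ on the span of its predecessors has law $\mathrm{Beta}(i-1,d-i+1)$. It is therefore at most $a$ with conditional probability at least $a^{i-1}$. Take $a=(\eta/4)^2$ and let $\tilde V_i$ be the Gram-Schmidt vectors. With probability at least $2^{-O(p^2n)}$, we have $\|V_iV_i^*-\tilde V_i\tilde V_i^*\|_1\le\eta/2$ for all $i\le p$.

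On these two independent events, $\rho$ is within trace norm $\eta$ of a matrix with spectrum $\gamma^0$. Lidskii's inequality gives $\|\gamma-\gamma^0\|_1\le\eta$. Since $p^2n=o(d)$, condition (A) follows.

*Proper Student prior.* The increasing variables $t_j=\theta^2/(\theta^2+\gamma_j)\in(0,1)$ have density proportional to
$$
\prod_{j\le r}t_j^{1/2}(1-t_j)^{d-r}\prod_{i<j\le r}(t_i-t_j)^2,
$$
so the prior is proper. As in [Dal20], substitute $Y/\theta=[x,(I+xx^*)^{1/2}Z]$. The real Jacobian is $(1+\|x\|^2)^{r-1}$, so $x$ has density proportional to $(1+\|x\|^2)^{-d-3/2}$. Thus $\mathbb E\operatorname{tr}\rho=2rd\theta^2$. By Markov's inequality, $\sum_{j>p}\gamma_j\le\eta/(16p)$ with probability at least $1/2$.

Condition on such values of $\gamma_j$, $j>p$. The density of $(t_1,\dots,t_p)$ is proportional to
$$
\prod_{i<j\le p}(t_i-t_j)^2\ \prod_{i\le p}\Big[t_i^{1/2}(1-t_i)^{d-r}\prod_{p<j\le r}(1-t_i/t_j)^2\Big].
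$$
This function is at most one on a domain of volume at most one, so it is a lower bound for the normalized density.

Use the spaced box with $a_i=\gamma_i^0$, $i\le p$, and $b=\eta/(4p)$. There $\|\gamma-\gamma^0\|_1\le\eta$, and $t_i\le\min(1,t_j)/2$ for $i\le p<j$. The side lengths, the gaps and the $t_i$ themselves are at least $2^{-O(n)}$ in the $t$ coordinates. The box thus has conditional probability at least $4^{-pd}2^{-O(p^2n)}$, which proves (A). ∎

### 6.2 Proof of Lemma 2

For one qubit, summing over the six projectors $(I\pm\sigma_a)/2$ gives
$$
\sum_{a,s}\operatorname{tr}(\mathcal P_s^aX)\mathcal P_s^a=X+\operatorname{tr}(X)I.
$$
Taking tensor powers proves the identities in (2). The inequalities follow from the term $S=\emptyset$ and from $\|\operatorname{tr}_SX\|_F\le\|X\|_1$.

The one-qubit map has inverse $X\mapsto X-\operatorname{tr}(X)I/3$. Hence (3) is the Cauchy-Schwarz inequality $|\langle M,X\rangle|^2\le\langle M,\mathcal A^{-1}M\rangle\|X\|_P^2$. ∎

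We record two cases of (3), where $|x\oplus y|$ denotes Hamming distance:
$$
|\operatorname{tr}X|\le(2/3)^{n/2}\|X\|_P,\qquad |X_{xy}|\le(2/3)^{(n-|x\oplus y|)/2}\|X\|_P. \tag{5}
$$

### 6.3 Proof of Theorem 1

Write $\Delta=\rho-\rho^0$, $E=\hat\rho^{\mathrm{LI}}-\rho^0$ and $\ell(\rho)=L(\rho)-L(\rho^0)$. Since $\mathcal A\hat\rho^{\mathrm{LI}}=\sum\hat p_{a,s}\mathcal P_s^a$, we have
$$
\ell(\rho)=\|\Delta\|_P^2-2\langle E,\Delta\rangle_P.
$$

**Lemma 3.** *Put $\zeta=15\sqrt{pn5^n/N}$. With probability at least $1-2^{-n}$, we have $\|E\|\le5\sqrt{n3^n/N}$ and*
$$
\big|\ell(\rho)-\|\Delta\|_P^2\big|\le2\zeta\|\Delta\|_P\qquad\text{for all }\rho\succeq0.
$$

*Proof.* We apply the argument of [GKKT20] to every marginal. The matrix Bernstein inequality [Tro15, Theorem 6.1.1] states that independent centered Hermitian matrices $X_i$ of size $D$, with $\|X_i\|\le b$ and $\|\sum\mathbb EX_i^2\|\le v$, satisfy
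$$
\mathbb P\Big(\Big\|\sum X_i\Big\|\ge x\Big)\le2D\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).
$$
Fix $S$ and put $j=n-|S|$. Each summand of $N\operatorname{tr}_S\hat\rho^{\mathrm{LI}}$ has norm $2^j$. Since $(3\mathcal P-I)^2=(3\mathcal P-I)+2I$, their expected squares sum to
$$
N\sum_{T\subseteq S^c}2^{|T|}\operatorname{tr}_{S\cup T}(\rho^0)\otimes I_T.
$$
We may therefore take $b=2^{j+1}$ and $v=N3^j$. For $x=5\sqrt{nv}$, the inequality $N\ge3^n$ gives $bx\le10v$. By a union bound, outside an event of probability $2\cdot3^ne^{-75n/26}\le2^{-n}$,
$$
\|\operatorname{tr}_SE\|\le5\sqrt{n3^{n-|S|}/N}\qquad\text{for all }S.
$$

The matrix $\operatorname{tr}_S\rho^0$ has rank at most $p2^{|S|}$, so $\operatorname{tr}_S\Delta$ has at most that many negative eigenvalues. Hence
$$
\|\operatorname{tr}_S\Delta\|_1\le2\sqrt{p2^{|S|}}\,\|\operatorname{tr}_S\Delta\|_F+|\operatorname{tr}\Delta|.
$$
By (2), (5) and Cauchy-Schwarz,
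$$
|\langle E,\Delta\rangle_P|\le5\sqrt{n/N}\Big(2\sqrt{p5^n}+(1+\sqrt3)^n(2/3)^{n/2}\Big)\|\Delta\|_P.
$$
Since $\frac23(1+\sqrt3)^2<5$, this is at most $\zeta\|\Delta\|_P$. ∎

In case (S), we rescale $\nu$ so that $\int e^{-(\operatorname{tr}\rho-1)^2}\mathrm d\nu=1$, which leaves the posterior unchanged. In case (A), this integral is already at most one.

**Lemma 4.** *We have $\nu\{\|\rho-\rho^0\|_1\le3\eta\}\ge e^{-Cpnd}$.*

*Proof.* In case (S), put $f(\gamma)=\gamma/(\theta^2+\gamma)$. The Jacobian of the complex singular value decomposition shows that the nonzero eigenvalues have density
$$
c_\nu\prod_{j\le r}f(\gamma_j)^{d-r}(\theta^2+\gamma_j)^{-3r/2-1}\prod_{i<j\le r}(\gamma_i-\gamma_j)^2. \tag{6}
$$
This behaves like $\gamma_1^{r/2-3}$ as $\gamma_1\to\infty$, which explains the infinite mass for $r\ge4$.

Bounding $f$ by $1$, $(\theta^2+\gamma_j)^{-1}$ by $\theta^{-2}$, and each difference by $\sum\gamma_j$ shows that $c_\nu\ge2^{-O(r^2n)}$. On the spaced box with $a_j=\gamma_j^0$ and $b=\eta/(2r)$, we have $f(\gamma_j)\ge2^{-O(n)}$. Thus $\mu\{\|\gamma-\gamma^0\|_1\le\eta\}\ge e^{-Cpnd}$. In case (A), this holds by assumption.

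Given the spectrum, the eigenvectors $u_j$ are Haar distributed. The orthonormal $p$-frames can be covered by $(1+2/\eta)^{2pd}$ balls of radius $\eta$ for the metric $\max_j\|u_j-v_j\|$, and all such balls have equal measure. So $(u_1,\dots,u_p)$ is within $\eta$ of a leading eigenframe of $\rho^0$ with probability at least $e^{-Cpnd}$. The two events together imply $\|\rho-\rho^0\|_1\le3\eta$. ∎

On the event of Lemma 3,
$$
\tfrac12\|\Delta\|_P^2-2\zeta^2\le\ell(\rho)\le\tfrac32\|\Delta\|_P^2+2\zeta^2.
$$
On the set of Lemma 4 we have $\lambda\|\Delta\|_P^2\le9d$, so $\int e^{-\lambda\ell}\mathrm d\nu\ge e^{-Cpnd-2\lambda\zeta^2}$. Also $\int e^{-\lambda\|\Delta\|_P^2/4}\mathrm d\nu\le1$, by (5) and $\lambda\ge4$. Therefore
$$
\int e^{\lambda\|\Delta\|_P^2/4}\,\mathrm d\hat\nu\le e^{Cpnd+4\lambda\zeta^2}. \tag{7}
$$
Jensen's inequality gives the theorem. ∎

### 6.4 Proof of Theorem 2

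Let $Q=\{x_j,\bar x_j:j\le k\}$. Distinct points of $Q$ are at distance at least $n/4$, and $\tau_q$ is supported on $Q\times Q$. Put $t=n^{4/5}$ and
$$
G=\big\{x:\ \big||x\oplus y|-n/2\big|\le t\ \text{ for all }y\in Q\big\}.
$$
Then $G\cap Q=\emptyset$, and Hoeffding's inequality gives $|G^c|\le4kde^{-2n^{3/5}}\le d/n$. Let $\Pi_G$ be the projector onto the coordinates in $G$.

The first lemma uses positivity to improve the factor $(2/3)^{n/2}$ that (5) gives for squared entries at distance $n/2$ to $2^{-n/2}$.

**Lemma 5.** *If $\rho\succeq0$ and $\|\rho-\tau_q\|_P\le R$, then*
$$
\operatorname{tr}(\Pi_G\rho)\le(2k+1)(2/3)^{n/2}R,\qquad \|\Pi_G\rho\|_F^2\le2^{-n/2+o(n)}R^2.
$$

*Proof.* Put $\Delta=\rho-\tau_q$. By (5),
$$
T:=\sum_{z\notin Q}\rho_{zz}=\operatorname{tr}\Delta-\sum_{y\in Q}\Delta_{yy}\le(2k+1)(2/3)^{n/2}R.
$$
This proves the first claim. By positivity, the columns outside $Q$ contribute at most $T^2$ to $\|\Pi_G\rho\|_F^2$. This is small enough because $2/3<2^{-1/2}$.

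It remains to bound $\sum_{x\in G}|\rho_{xy}|^2$ for each of the $2k=2^{o(n)}$ points $y\in Q$. Bit flips preserve $\|\cdot\|_P$, so we may translate $Q$ and $G$ and assume $y=0$. We identify strings with subsets of $[n]$.

We first bound the weighted trace $T'=\sum_{z\notin Q}2^{-|z|}\rho_{zz}$. The matrix $M=\operatorname{diag}(|z|2^{-|z|})$ is a sum of $n$ tensor products. Each has one factor $\operatorname{diag}(0,\frac12)$ and $n-1$ factors $\operatorname{diag}(1,\frac12)$. Hence (3) gives $|\langle M,\Delta\rangle|\le n2^{-n/2}R$. Using (5) for the nonzero points of $Q$,
$$
T'\le\langle M,\Delta\rangle+2kn2^{-n/4}(2/3)^{n/2}R\le(2k+1)n2^{-n/2}R.
$$

Next, the matrices $e_xe_0^*$ are orthogonal for $\langle\cdot,\cdot\rangle_P$, with squared norms $2^{n-|x|}$. Moreover,
$$
\langle e_xe_0^*,\Delta\rangle_P=2^{n-|x|}c_x,\qquad c_x=\sum_{z\cap x=\emptyset}2^{-|z|}\Delta_{x\cup z,z}.
$$
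Bessel's inequality gives $\sum_{x\in G}|c_x|^2\le2^{-n/2+t}R^2$.

For $x\in G$, write $c_x=\rho_{x0}+a_x+b_x$. Here $a_x$ collects the terms with $z\ne0$ and either $z\in Q$ or $x\cup z\in Q$. There are at most $4k$ of these, and each has $|z|\ge n/4$. The pairs $(x\cup z,z)$ are distinct, so
$$
\sum_{x\in G}|a_x|^2\le4k2^{-n/2}\|\Delta\|_F^2\le4k2^{-n/2}R^2.
$$
In the terms of $b_x$, both indices lie outside $Q$. Positivity and Cauchy-Schwarz give
$$
|b_x|^2\le(3/2)^{n-|x|}\sum_z2^{-|z|}\rho_{zz}\,\rho_{x\cup z,x\cup z},
$$
where the sum runs over those terms. Summing over $x\in G$,
$$
\sum_{x\in G}|b_x|^2\le(3/2)^{n/2+t}\,TT'\le(3/2)^t(2k+1)^2n2^{-n/2}R^2.
$$
The bounds on $c_x$, $a_x$ and $b_x$ prove the second claim. ∎

The assumptions on $\lambda$ give $\lambda\zeta^2\le225pd$. So the right side of (7) is at most $e^{C_1pnd}$ for some constant $C_1\ge1$. Fix $R^2=8C_1pnd/\lambda$, and note that $R=O(q/\sqrt k)$. Define
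$$
\mathcal B=\{\rho\succeq0:\|\rho-\tau_q\|_P\le R\},\qquad
\mathcal N=\{\rho\succeq0:\|\rho-\tau_0\|_P\le12\sqrt d\,\eta\},
$$
$$
J(\rho)=\#\{k<j\le2k:\gamma_j\ge\sqrt d\,\eta\}.
$$
Every $\rho\in\mathcal B$ satisfies
$$
\operatorname{tr}\rho\le2,\qquad \operatorname{tr}\big((\Pi_++\Pi_-)\rho\big)=1+o(q),\qquad \gamma_k\ge\frac1{4k}. \tag{8}
$$
The first two statements follow directly from (5). For the third, (5) shows that the principal submatrix indexed by $x_1,\dots,x_k$ is within $k(2/3)^{n/8}R=o(1/k)$ of $I_k/(2k)$ in operator norm. Eigenvalue interlacing then applies.

**Lemma 6 (Volume comparison).**
$$
\int_{\mathcal B}(4/3)^{ndJ(\rho)/2}\,\nu(\mathrm d\rho)\le e^{o(knd)}\,\nu(\mathcal N).
$$

*Proof.* Put $\delta=(4/3)^{n/2}\eta$ and $h=2^{n/2}/\lambda$. Let $s=r$ in case (S) and $s=2k$ in case (A), so that $s=O(k)$. Write $\rho=\sum_j\gamma_ju_ju_j^*$, with Haar eigenvectors given the spectrum.

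*Step 1: upper bound on $\mathcal B$.* By Lemma 5, every $\rho\in\mathcal B$ satisfies
$$
\|\Pi_Gu_j\|^2\le2^{o(n)}\phi(\gamma_j),\qquad \phi(\gamma)=\min(1,\ \delta/\gamma,\ h/\gamma^2).
$$
For $j\le s$, the vector $u_j$ is uniform on the unit sphere orthogonal to its predecessors. This orthogonal complement contains a subspace of the range of $\Pi_G$ of dimension $g=|G|-s\ge(1-2/n)d$. The squared projection on that subspace has law $\mathrm{Beta}(g,d-j+1-g)$. Therefore, for $a\le1$,
$$
\mathbb P\big(\|\Pi_Gu_j\|^2\le a\mid u_1,\dots,u_{j-1}\big)\le\mathbb P\big(\mathrm{Bin}(d-j,a)\ge g\big)\le2^da^g.
$$
The final bound is trivial for $a>1$. Since $\phi\ge2^{-O(n)}$ on $[0,2]$, replacing $\phi^g$ by $\phi^d$ costs only $2^{O(d)}$. The conditional probability of $\mathcal B$ is thus at most $e^{o(knd)}\prod_{j\le s}\phi(\gamma_j)^d$.

For $j\le k$, (8) gives $\phi(\gamma_j)\le16k^2h$. For $j>k$, we have $\phi(\gamma_j)\le\min(1,\delta/\gamma_j)$. If moreover $\gamma_j\ge\sqrt d\,\eta$, then $\gamma_j\ge\delta$ and
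$$
\phi(\gamma_j)\le\frac{h}{\delta\sqrt d\,\eta}\cdot\frac\delta{\gamma_j}=(3/4)^{n/2}\min(1,\delta/\gamma_j).
$$
Consequently,
$$
\int_{\mathcal B}(4/3)^{ndJ/2}\,\mathrm d\nu\le e^{o(knd)}h^{kd}\,\mathcal I,\qquad
\mathcal I=\int_{\gamma_1\le2}\ \prod_{k<j\le s}\min(1,\delta/\gamma_j)^d\,\mathrm d\mu. \tag{9}
$$

*Step 2: lower bound on $\mathcal N$.* Fix a spectrum in
$$
\Gamma_0=\Big\{\sum_{j\le k}|\gamma_j-1/k|\le\eta,\quad \sum_{j>k}\gamma_j\le\delta\Big\}.
$$
With $\Pi=\sum_{j\le k}u_ju_j^*$, (2) gives
$$
\|\rho-\tau_0\|_P\le\sqrt d\,\eta+\frac1k\|\Pi-\Pi_+\|_P+\sum_{j>k}\gamma_j\|u_ju_j^*\|_P. \tag{10}
$$
Given $u_1,\dots,u_k$, each later eigenvector is uniform in complex dimension $d-k$. Its fourth moments give
$$
\mathbb E\|u_ju_j^*\|_P^2\le2\cdot6^n/(d-k)^2\le3(3/2)^n.
$$
By Markov's inequality, the last term of (10) is at most $4\sqrt d\,\eta$ with conditional probability at least $1/2$.

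To control the middle term, realize $\Pi$ as the projector onto the range of a $d\times k$ matrix $Z$ with independent centered complex Gaussian entries of variance $1/d$. Write $Z=V+X$, where $V=[g_1^+,\dots,g_k^+]$. Consider the event
$$
|X_{xj}|^2\le\frac1{\lambda w_x}\ \text{ for all }x,j,\qquad w_x=\max_{y\in Q}2^{n-|x\oplus y|}.
$$
We have $2^{n/2}\le w_x\le d$ everywhere, $w_x=d$ on $Q$, and $w_x\le2^{n/2+t}$ on $G$. On this event,
$$
\|X\|_F^2\le kh\le k\eta,\qquad \|V^*X\|_1\le k^2\sqrt{2/(\lambda d)}\le k\eta,\qquad \|XV^*\|_P\le k\sqrt{2d}\,\eta.
$$
The last bound holds because, by the orthogonality used in Lemma 5, each column $X_j$ satisfies $\|X_je_y^*\|_P^2=\sum_x2^{n-|x\oplus y|}|X_{xj}|^2\le d/\lambda$ for $y\in Q$.

Now $\|\Pi-ZZ^*\|_1=\|I_k-Z^*Z\|_1\le3k\eta$, and $ZZ^*-\Pi_+=XV^*+VX^*+XX^*$. Hence $\|\Pi-\Pi_+\|_P\le7k\sqrt d\,\eta$.

Since $\|Z\|_F^2\le4k$ on the event, its probability is at least
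$$
e^{-4kd}\prod_x\Big(\frac d{\lambda w_x}\Big)^k\ge e^{-o(knd)}h^{kd}.
$$
Together with (10), this proves
$$
\nu(\mathcal N)\ge e^{-o(knd)}h^{kd}\mu(\Gamma_0). \tag{11}
$$

*Step 3: comparison of the spectral integrals.* By (9) and (11), it suffices to show that $\mathcal I\le e^{o(knd)}\mu(\Gamma_0)$. In case (A), this follows from $\mathcal I\le1$ and $\mu(\Gamma_0)\ge e^{-Kpd}$.

In case (S), we use (6). The function $f$ increases and $f(\gamma)/\gamma$ decreases, so $f(\gamma)\min(1,\delta/\gamma)\le f(\delta)$. With $F=c_\nu[f(2)^kf(\delta)^{r-k}]^{d-r}$, we obtain
$$
\mathcal I\le2^{O(r^2n)}F.
$$
For the lower bound, put the first $k$ eigenvalues in the spaced box with $a_j=1/k$ and $b=\eta/(2k)$. Put the other $r-k$ in the spaced box with $a_j=0$ and $b=\delta/(2r)$. These spectra lie in $\Gamma_0$. Since $f(a\gamma)\ge af(\gamma)$ for $a\le1$,
$$
\mu(\Gamma_0)\ge2^{-O(r^2n)}(2r)^{-rd}F.
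$$
Finally, $r=O(k)$ and $\log r=O(\sqrt n)$, so $r^2n+rd\log(2r)=o(knd)$. ∎

We can now prove the theorem. For $\rho\in\mathcal B$, put $D=\|\rho-\tau_0\|_F$. By (8) and $\Pi_-\tau_0=0$,
$$
\sum_{j\le k}\gamma_j\|\Pi_-u_j\|^2\le4k\|\Pi_-\rho\|_F^2\le4kD^2.
$$
Since $\tau_0$ has rank $k$, we have $\sum_{j>k}\gamma_j^2\le D^2$. Since $\Pi_-$ has rank $k$, it follows that
$$
\sum_{j>k}\gamma_j\|\Pi_-u_j\|^2\le\sum_{k<j\le2k}\gamma_j\le\sqrt J\,D+k\sqrt d\,\eta=\sqrt J\,D+o(q).
$$
Expanding the square and using (8) and $q\le1/32$, we get
$$
\begin{aligned}
\|\rho-\tau_q\|_F^2
&=\frac{2q^2}k+D^2-\frac{4q}k\operatorname{tr}(\Pi_-\rho)+o(q^2/k)\\
&\ge\frac{2q^2}k+\frac{D^2}2-\frac{4q\sqrt J\,D}k-o(q^2/k)\\
&\ge\frac{2q^2}k+\frac{D^2}4-\frac{16q^2J}{k^2}-o(q^2/k).
\end{aligned}
$$

Work on the event of Lemma 3. Since $\lambda\zeta R=O(kd\sqrt n)$ and $\lambda q^2=k^2nd/256$, the last display gives
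$$
\lambda\ell(\rho)\ge\frac{knd}{128}+\frac{\lambda D^2}4-\frac{ndJ}{16}-o(knd)\qquad\text{on }\mathcal B.
$$
On $\mathcal N$, Lemma 3 and (4) give $\lambda\ell(\rho)\le knd/128+o(knd)$. Because $\frac1{16}<\frac12\log\frac43$, Lemma 6 yields
$$
\int_{\mathcal B}e^{\lambda D^2/4}\,\mathrm d\hat\nu\le e^{o(knd)}\,\frac{\int_{\mathcal B}e^{ndJ/16}\,\mathrm d\nu}{\nu(\mathcal N)}\le e^{o(knd)}.
$$
Jensen's inequality, applied to $\lambda D^2\mathbf 1_{\mathcal B}/4$, gives $\int_{\mathcal B}\lambda D^2\,\mathrm d\hat\nu=o(knd)$.

Outside $\mathcal B$, we have $D\le2\|\Delta\|_P$, and therefore
$$
\lambda D^2\le32e^{\lambda\|\Delta\|_P^2/8}\le32e^{\lambda\|\Delta\|_P^2/4-C_1pnd}.
$$
By (7), this region contributes at most $32$ to $\int\lambda D^2\,\mathrm d\hat\nu$. Thus $\|\hat\rho-\tau_0\|_F^2=o(knd/\lambda)$. Since $\|\tau_q-\tau_0\|_F^2=knd/(128\lambda)$, the theorem follows. ∎

### 6.5 Proof of Theorem 3

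Let $B=\sum\hat p_{a,s}\mathcal P_s^a\succeq0$, and let $\nu_0$ be the probability measure proportional to $e^{-\lambda\|\rho\|_P^2}\nu$. This measure depends on neither $v$ nor the data. The posterior is proportional to $e^{2\lambda\operatorname{tr}(B\rho)}\nu_0$, so its density with respect to $\nu_0$ is at most $e^{2\lambda\|B\|}$. By Jensen's inequality,
$$
\frac d2\,v^*\hat\rho v\le2\lambda\|B\|+\log\int e^{d\,v^*\rho v/2}\,\nu_0(\mathrm d\rho).
$$
For a fixed density matrix, convexity gives $\mathbb E(v^*\rho v)^j\le\mathbb E|v_1|^{2j}\le j!/d^j$. Hence $\mathbb Ee^{d\,v^*\rho v/2}\le2$, and
$$
\mathbb E\,v^*\hat\rho v\le\frac{4\lambda\,\mathbb E\|B\|+2\log2}{d}.
$$

Given $v$, the matrix $B$ is a sum of independent positive semidefinite matrices of norm at most one, and its mean is $\mathcal A(vv^*)$. For such sums, the matrix Chernoff bound [Tro15, Theorem 5.1.1] gives
$$
\mathbb E\big(\|B\|\mid v\big)\le(e-1)\|\mathcal A(vv^*)\|+\log d\le2\sum_S\|\operatorname{tr}_S(vv^*)\|+n.
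$$
Reshape $v$ as $Z/\|Z\|_F$, where $Z$ is a standard complex Gaussian matrix of size $a\times b=2^{|S|}\times2^{n-|S|}$. Its direction is independent of its Frobenius norm. The standard bound $\mathbb E\|Z\|^2\le C(a+b)$ then gives
$$
\mathbb E\|\operatorname{tr}_S(vv^*)\|=\frac{\mathbb E\|Z\|^2}d\le C\big(2^{-|S|}+2^{-(n-|S|)}\big).
$$
Summing over $S$ yields $\mathbb E\|B\|\le C(3/2)^n$, which proves the theorem. ∎

### 6.6 Proof of Theorem 4

Put $\|X\|_\circ^2=\|X\|_F^2+|\operatorname{tr}X|^2$. Then
$$
\tilde L(\rho)-\tilde L(\rho^0)=\|\Delta\|_\circ^2-2\langle E,\Delta\rangle.
$$
On the event of Lemma 3, every $\rho\succeq0$ satisfies
$$
|\langle E,\Delta\rangle|\le\|E\|\big(2\sqrt p\,\|\Delta\|_F+|\operatorname{tr}\Delta|\big)\le15\sqrt{pn3^n/N}\,\|\Delta\|_\circ.
$$
Also $|\operatorname{tr}\Delta|\le\|\Delta\|_\circ\le\sqrt2\,\|\Delta\|_1$. The derivation of (7) therefore applies with $\|\cdot\|_\circ$ in place of $\|\cdot\|_P$ and with $\zeta=15\sqrt{pn3^n/N}$. Jensen's inequality completes the proof. ∎
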